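# Positive Edge: A Short Proof of the Floating-Point Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The *positive edge* rule of Raymond, Soumis, Metrane, and Desrosiers tests whether a vector is zero by taking its scalar product with a random vector. Their main result is that a non-zero vector passes the test with probability at most $2^{-30}$ in single precision and $2^{-62}$ in double precision. We give a short proof of both bounds under the assumptions of their analysis: the random components are independent and follow their $SEM$ distribution, the coefficients lie in a range where products neither underflow nor overflow, and one non-zero product is added last, as in a sequential loop.

The proof rests on one fact: within that range, rounded multiplication by a constant is at most two-to-one. It replaces three lemmas on the distribution of bits, one of which is false as stated, and it covers truncation and the other IEEE rounding modes together. Examples in single precision show that the assumptions on range and on order of evaluation cannot be dropped.

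**Key Words:** linear programming, degeneracy, positive edge, floating-point arithmetic.

## 1 Introduction

Consider a linear program

$$\text{minimize } c^\top x \quad \text{subject to: } Ax=b,\ x\ge 0,$$

with $m$ constraints, and a feasible basis in which only $p<m$ variables are positive. A column is *compatible* if its entries in the simplex tableau vanish on the $m-p$ degenerate rows (see Pan, 1998). Such a column cannot cause a degenerate pivot, but computing the tableau in order to find it is expensive.

Raymond et al. (2010) propose to test a single random combination of the degenerate rows. Their Propositions 1 and 2 bound the probability that an incompatible column gives the value zero by $2^{-30}$ in single precision and $2^{-62}$ in double precision. The first bound is derived by following random bits through the carries of an addition, through the exponent field, and through a long multiplication. The second is stated by analogy. The rule was later implemented within CLP by Towhidi, Desrosiers, and Soumis (2014), extended to the dual simplex by Omer, Towhidi, and Soumis (2015), and surveyed by Gauthier, Desrosiers, and Lübbecke (2016). We know of no other proof of the two floating-point bounds.

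In exact arithmetic, the test is that of Freivalds (1979), and its analysis is the linear case of the lemma of Schwartz (1980) and Zippel (1979): once all components but one are fixed, at most one value of the remaining component gives zero. Ji, Mascagni, and Li (2017) study a Gaussian version, in which rounding is modelled by an absolute tolerance and the bound depends on the size of the data. Neither argument gives the bounds above, since rounding can send distinct products to the same number.

In this paper, we show that rounding costs only a factor of two. The random components take $2^{31}$ or $2^{63}$ equally likely values, and this gives exactly the bounds of Raymond et al., under the same assumptions on independence, range, and order of evaluation.

The step of isolating one component is classical and is also used by Raymond et al. The two facts we need about floating-point numbers, their relative spacing and the effect of gradual underflow, are standard (Goldberg, 1991; Higham, 2002) and are proved where they are used. Inverse images of rounded multiplication are studied in constraint solving (Bagnara et al., 2016; Andrlon, 2023), and our Lemma 1 may well be folklore. The contribution is to observe that this lemma can replace the whole analysis of bits.

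Section 2 describes the test and the arithmetic. Section 3 contains the complete proof. Section 4, which the proof does not use, examines the earlier argument and the limits of the bounds. Section 5 concludes.

**Notation.** We write $A_j$ for column $j$ of $A$, $Q$ for the inverse of the basis, $\mathrm Z$ for the set of degenerate rows, and $Q^{\mathrm Z}$ for the corresponding rows of $Q$. The entries of $\bar A_j^{\mathrm Z}=Q^{\mathrm Z}A_j$ are $\bar a_{ij}$, $i\in\mathrm Z$. Thus $A_j$ is incompatible when $\bar A_j^{\mathrm Z}\neq0$.

## 2 The Compatibility Test

The test draws a random vector $v=(v_i)_{i\in \mathrm Z}$ and accepts $A_j$ as compatible when $v^\top\bar A_j^{\mathrm Z}=0$. The result to be proved concerns the computed value of this scalar product.

### 2.1 The Arithmetic and the Random Vector

We use IEEE 754 binary arithmetic, including subnormal numbers, with the following parameters.

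| format | $u$ | $h$ |
|---|---|---|
| single precision | $2^{-24}$ | $63$ |
| double precision | $2^{-53}$ | $511$ |

The positive normal numbers run from $2^{-2h}$ to $(2-2u)2^{2h+1}$. Those in $[2^e,2^{e+1}]$ are equally spaced at distance $2u\cdot2^e$. The map $\mathrm{fl}$ denotes rounding in one fixed mode: to nearest, upward, downward, or toward zero. The last mode is the truncation used by Raymond et al.

**Definition 1** *Let $V$ be the set of floating-point numbers $x$ with $2^{-h}\le|x|<2^{h+2}$. The uniform distribution on $V$ is called $SEM_{32}$ in single precision and $SEM_{64}$ in double precision.*

These are the distributions of Raymond et al., who draw the sign, the exponent field, and the mantissa independently and uniformly, with the exponent field in $[64,191]$ or $[512,1535]$. Hence

$$|V|=2\cdot2^{7}\cdot2^{23}=2^{31}\qquad\text{or}\qquad |V|=2\cdot2^{10}\cdot2^{52}=2^{63}.$$

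### 2.2 The Computed Scalar Product

**Definition 2** *Let $k\in\mathrm Z$ be a fixed index. The product $v^\top\bar A_j^{\mathrm Z}$ is* computed with term $k$ last *if its computed value is*

$$s=\mathrm{fl}\big(r+\mathrm{fl}(v_k\bar a_{kj})\big),$$

*where $r$ is a floating-point value, possibly infinite or NaN, that depends only on the components $v_i$, $i\ne k$.*

This is the decomposition in the proof of Proposition 1 of Raymond et al., where $-r$ is called $W$. It covers a loop that accumulates the rounded products one at a time in any fixed order: take for $k$ the last index with a non-zero coefficient.

We assume that

$$2^{-h}\le|\bar a_{kj}|\le2^h. \tag{1}$$

This says exactly that every product $x\bar a_{kj}$, $x\in V$, has magnitude in the normal range. The standing assumption of Raymond et al. in single precision is that non-zero coefficients have an exponent field in $[64,189]$, which implies (1). Condition (1) with $h=511$ is its counterpart in double precision. We need it for one coefficient only.

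## 3 Reliability of the Test

**Lemma 1** *Let $2^{-h}\le|a|\le2^h$. For every $y$, the equation $\mathrm{fl}(ax)=y$ has at most two solutions $x\in V$.*

**Proof.** No product leaves the normal range, so we may ignore the limits on the exponent. All solutions have the same sign, and by symmetry we may take $a$, $x$, and $y$ positive. The gap above a floating-point number $f\in[2^e,2^{e+1})$ is $2u\cdot2^e$, so its successor $f^+$ satisfies

$$1+u<f^+/f\le1+2u. \tag{2}$$

The reals that round to $y$ lie in an interval whose endpoints have ratio at most $1+2u$. For a directed rounding, the endpoints are consecutive floating-point numbers and (2) applies. For rounding to nearest, they are $(y^-+y)/2$ and $(y+y^+)/2$, where $y^-$ is the predecessor of $y$, and (2) gives $y+y^+\le(1+2u)(y^-+y)$.

Three solutions $x_1<x_2<x_3$ would place $ax_1$ and $ax_3$ in this interval. But the lower bound in (2), used twice, gives

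$$\frac{ax_3}{ax_1}=\frac{x_3}{x_2}\cdot\frac{x_2}{x_1}>(1+u)^2>1+2u. \qquad\square$$

**Proposition 1** *Let $A_j$ be an incompatible column and let the $v_i$, $i\in \mathrm Z$, be independent with distribution $SEM_{32}$. Let $s$ be the value of $v^\top\bar A_j^{\mathrm Z}$ computed in single precision with term $k$ last, where $2^{-63}\le|\bar a_{kj}|\le2^{63}$. Then $P[s=0]\le2^{-30}$.*

**Proposition 2** *The same statement holds in double precision, with $SEM_{64}$, with $2^{-511}\le|\bar a_{kj}|\le2^{511}$, and with the bound $P[s=0]\le2^{-62}$.*

**Proof of both propositions.** Fix all components other than $v_k$. This fixes $r$ and leaves $v_k$ uniform on $V$. If $r$ is infinite or NaN, then $s\neq0$. Otherwise $r+\mathrm{fl}(v_k\bar a_{kj})$ is an integer multiple of the smallest positive floating-point number, so it rounds to zero only if it is zero. Thus $s=0$ requires

$$\mathrm{fl}(v_k\bar a_{kj})=-r.$$

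By Lemma 1, at most two values of $v_k$ satisfy this equation. Averaging over the other components gives $P[s=0]\le2/|V|$, which is $2^{-30}$ in single precision and $2^{-62}$ in double precision. $\square$

The original statements also exclude overflow and NaN in the rest of the computation. The proof shows that this is unnecessary.

## 4 Limitations of the Bit Analysis and of the Bounds

All examples are in single precision. Rounding is to nearest with ties to even, except in Section 4.1.

### 4.1 The Bits of a Product Are Not Uniform

Lemma 3 of Raymond et al. asserts that the 22 lowest mantissa bits of the truncated product of an $SEM_{32}$ number and an independent factor are independent fair bits. Take the constant factor $3/2$, and write significands as integers in $[2^{23},2^{24})$. With $q=(2^{23}+1)/3$, the three significands

$$2^{23}+1,\qquad 4q,\qquad 4q+1$$

give truncated products with significands $3\cdot2^{22}+1$, $2^{23}+1$, and $2^{23}+1$. All three end in the 22-bit pattern $0\ldots01$. This pattern therefore has probability at least $3\cdot2^{-23}$, instead of $2^{-22}$.

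The difficulty is that the rows of a long multiplication depend on the same random bits, whereas the addition lemma applied to them needs independent summands. Section 3 thus repairs the original proof as well as shortening it. The example also shows that "two" cannot be replaced by "one" in Lemma 1.

### 4.2 The Range of the Coefficients

Suppose that the only non-zero entry of $\bar A_j^{\mathrm Z}$ is $2^{-126}$. The product rounds to zero whenever $|v_k|<2^{-24}$, which has probability $39/128$. Some lower bound on the coefficients is therefore necessary.

### 4.3 The Order of Summation

The bound does not hold for every order of summation. Let $\bar A_j^{\mathrm Z}$ consist of 256 ones. Sum each half of $v$ sequentially, obtaining $X$ and $Y$, and then add the two results. The variables $X$ and $Y$ are independent, identically distributed, and symmetric.

Since rounding is monotone, the $i$th partial sum of a half has magnitude at most $i\cdot2^{65}\le2^{72}$. The total rounding error in $X$ is thus at most $127\cdot2^{48}<2^{55}$. With probability $1-(31/32)^{128}>0.98$, some term of the first half has magnitude at least $2^{61}$. Whatever the other terms are, at least one of the two signs of the first such term gives an exact sum of magnitude at least $2^{61}$. Hence

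$$P[\,2^{60}<|X|\le2^{72}\,]>0.49.$$

This range contains $12\cdot2^{24}$ floating-point numbers, so the Cauchy–Schwarz inequality gives

$$P[X+Y=0]=\sum_\omega P[X=\omega]^2>\frac{0.49^2}{12\cdot2^{24}}>1.28\cdot2^{-30}.$$

### 4.4 The Precomputed Form of the Test

For speed, the positive edge rule first forms $w^\top=v^\top Q^{\mathrm Z}$ and then evaluates $w^\top A_j$. In exact arithmetic this equals $v^\top\bar A_j^{\mathrm Z}$, and Freivalds' argument bounds the error by $1/|V|$ for every incompatible column. Propositions 1 and 2, here as in the original paper, are statements about $v^\top\bar A_j^{\mathrm Z}$, and they do not cover the rounding of $w$.

Indeed, the bound can fail when $w$ is rounded. Take

$$Q^{\mathrm Z}=\begin{bmatrix}1&1&0\\1&0&0\end{bmatrix},\qquad A_j=(1,-1,0)^\top,\qquad\text{so that}\qquad \bar A_j^{\mathrm Z}=(0,1)^\top .$$

The computed vector is $w=(\mathrm{fl}(v_1+v_2),v_1,0)^\top$. If the exponent of $v_1$ exceeds that of $v_2$ by at least 26, then $\mathrm{fl}(v_1+v_2)=v_1$ and $w^\top A_j=0$. This happens for $102\cdot103/2$ of the $128^2$ pairs of exponents, that is, with probability greater than $0.32$.

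## 5 Conclusion

Under the assumptions of the original analysis, the two error bounds of the positive edge follow from a count. Two gaps between floating-point numbers are relatively wider than one rounding interval. At most two of the $2^{31}$ or $2^{63}$ values of the last random component can therefore cancel the rest of the sum. No information on the distribution of individual bits is needed, and the same argument serves both precisions and all the rounding modes considered.
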